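# Local Inference in Additive Models beyond Double Estimation Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

The decorrelated local linear estimator of a derivative $f_1'(x_0)$ in an additive model has nuisance error $r_gr_f$, where $r_g$ and $r_f$ are the errors of the fitted exposure model and the fitted nuisance function. We ask whether this product can be improved, and show that the distribution of the exposure noise decides the answer. Every regular noise density has an order $q\in\{1,2,\dots,\infty\}$. When the initial estimators are known only through their accuracy and $r_g$ is polynomially small, the minimax rate is $n^{-1/5}+r_g^qr_f$. Gaussian noise has order one. For any other noise, $q$ is the least number of gamma factors in its moment generating function, and is infinite if there is no such factorization. The product is therefore optimal exactly for Gaussian and log-gamma noise. A sum of two independent Gumbel variables has order two, while their difference has order infinity. One estimator attains all these rates without knowing the noise density. It also gives confidence intervals with the oracle variance.

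*Keywords:* Additive model; Derivative; Double estimation accuracy; Higher-order orthogonality; Log-gamma distribution; Minimax rate.

# 1 Introduction

Suppose that we observe $n$ independent copies of $(y,X_1,X_2)$, where

$$y=f_1(X_1)+f_2(X_2)+\epsilon,\qquad X_1=g(X_2)+\delta. \tag{1}$$

The exposure $X_1$ is real, $X_2$ has arbitrary dimension, and the exposure noise $\delta$ is independent of $X_2$ and has density $\phi$. The target is $f_1'(x_0)$. Initial estimators $\hat g$ and $\hat f_2$, with errors $r_g$ and $r_f$, are available from separate data.

For linear $g$ and Gaussian $\delta$, Guo and Zhang [8] introduced the decorrelated local linear (DLL) estimator. Its error is of order

$$n^{-1/5}+r_gr_f, \tag{2}$$

and they call the product form *double estimation accuracy*. They treat the Gaussian law as a convenient choice that another parametric family could replace. We ask whether (2) is the best possible rate, and whether that choice matters. Two considerations motivate the question.

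**Slowly estimated exposure models.** Oracle inference based on (2) requires $r_gr_f\ll n^{-1/5}$. This can fail when many covariates affect both the exposure and the outcome, although both initial estimators are consistent. A higher power of $r_g$ would weaken the requirement.

**Linear and nonlinear effects.** When $f_1$ is known to be linear, second-order orthogonal moments exist for all non-Gaussian noise [13]. They are built by recovering $\delta$-dependent information that a linear effect cannot imitate. An unknown function $f_1$ can imitate much more, so it is unclear whether any gain survives.

## 1.1 Results and Contributions

Write $s_j=\phi^{(j)}/\phi$ and $\mathcal S_r=\operatorname{span}\{s_0,\dots,s_r\}$. Define the *order* of $\phi$ by

$$q=\min\{r\ge1:\ \mathcal S_r\text{ contains }x,\text{ or contains }e^{\tau x}\text{ for some real }\tau\ne0\}, \tag{3}$$

with $\min\emptyset=\infty$. Suppose that $r_g$ is polynomially small and is measured in a sufficiently high moment. Under the conditions of Section 3.1 we obtain the following rates.

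| Exposure noise | Order | Minimax rate for $f_1'(x_0)$ |
|---|---|---|
| Gaussian, Gumbel, or any other log-gamma law | $1$ | $n^{-1/5}+r_gr_f$ |
| Sum of $q$ i.i.d. Gumbel variables | $q$ | $n^{-1/5}+r_g^qr_f$ |
| Logistic, Student, or any other symmetric non-Gaussian law | $\infty$ | $n^{-1/5}$ |

The paper makes three contributions.

1. We classify the densities of each order (Theorem 1).
2. We construct an estimator that attains these rates without knowing $\phi$ or $q$, and we derive its limiting distribution (Theorems 2 and 3).
3. We prove matching lower bounds, with no logarithmic gap. They hold even when $\phi$ is known and $\epsilon$ is independent Gaussian noise (Theorems 4 and 5).

## 1.2 Literature Review and Comparison

The closest work concerns the partially linear model. Mackey, Syrgkanis and Zadik [13] found that Gaussian noise is the only obstacle to second-order orthogonality there. Jin, Mackey and Syrgkanis [12] proved that the product rate is optimal for Gaussian noise, and used cumulants of residuals to reach higher orders for independent non-Gaussian noise. We allow a nonparametric effect, and their dichotomy becomes a hierarchy in which every finite order occurs. The minimax framework is that of Balakrishnan, Kennedy and Wasserman [1].

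Other improvements of the product rate use more information about the nuisance functions. Examples are Hölder smoothness for dose-response curves [3] and access to the function class of the learner in partially linear models [7].

Several of our tools are borrowed.

- The $s_j$ are Bhattacharyya scores. Projecting them out gives higher-order orthogonality when the likelihood is known up to parameters [2, 16].
- Stratification on a fitted exposure model is standard [10].
- Our use of a contaminated density in place of $\phi$, and our use of moment matching, have counterparts in [12].
- Ferguson [5] showed that the normal and log-gamma laws are the location families that are one-parameter exponential families. This is essentially the case $q=1$ of Theorem 1.
- Laws with moments of gamma type are surveyed in [11]. Differential equations for products of gamma variables appear in [6].

To our knowledge, these laws have not previously been connected with minimax rates in additive models.

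## 1.3 Paper Organization and Notations

Section 2 defines the estimator and Section 3 gives its theory. Section 4 treats optimality, and Section 5 the sparse model. Section 6 concludes. The nuisance error is analyzed in Section 7, and the other proofs are in the appendix.

Throughout,

$$G=g(X_2),\qquad U=\hat g(X_2),\qquad \Delta=f_2(X_2)-\hat f_2(X_2),\qquad R=y-\hat f_2(X_2).$$

The functions $\hat g$ and $\hat f_2$ are treated as fixed. Let $I=[x_0-1,x_0+1]$ and $J=[x_0-\frac12,x_0+\frac12]$. We write $\partial$ for differentiation and $\|\cdot\|_k$ for the $L_k$ norm of a random variable. The constant $C$ may change between lines.

# 2 Inference in Additive Models

## 2.1 Local Linear Estimator: A Review

Fix $h\asymp n^{-1/5}$. Among the observations with $|X_{i1}-x_0|\le h$, let $\bar X$ be the mean exposure and put

$$S=\sum_i(X_{i1}-\bar X)^2,\qquad w_i=(X_{i1}-\bar X)/S.$$

Set $w_i=0$ outside this window. The local linear slope $\sum_iw_iR_i$ estimates $m_0'(x_0)$, where

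$$m_0(x)=\mathbf E[R\mid X_1=x]=f_1(x)+\zeta_0(x),\qquad \zeta_0(x)=\frac{\mathbf E[\Delta\,\phi(x-G)]}{\mathbf E\,\phi(x-G)}.$$

As an estimator of $f_1'(x_0)$ it carries the nuisance error $\zeta_0'(x_0)$. The DLL estimator reduces this error by changing the weights. We keep the weights and estimate $\zeta_0'$. Because $\zeta_0$ is infinitely smooth, a small fraction of the sample suffices.

## 2.2 Decorrelation by Thin Strata

Choose an integer $Q\ge1$ and set $\eta=\max(r_g,n^{-1/4})$. Partition the line into half-open cells of length $\eta$. The first $Q$ observations serve as anchors. For $1\le a\le Q$, stratum $a$ consists of the observations $i>Q$ for which $U_i$ lies in the same cell as $U_a$. Stratum $0$ consists of all $i>Q$.

With the anchors held fixed, let $\mathbf E_a$ denote expectation for a new observation conditioned to fall in stratum $a$. In that stratum the density of $X_1$ and the regression of $R$ on $X_1$ are

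$$p_a(x)=\mathbf E_a\,\phi(x-G),\qquad m_a=f_1+\zeta_a,\qquad\text{where }\ \zeta_a(x)=\frac{\mathbf E_a[\Delta\,\phi(x-G)]}{p_a(x)}.$$

The difference $d_a=m_a-m_0=\zeta_a-\zeta_0$ is estimable and does not involve $f_1$. For $a\geq1$, $G$ varies only by about $\eta$ within the stratum. As a consequence, $\zeta_a$ is within $O(r_f\eta^Q)$ of a linear combination of the estimable functions $s_{aj}=p_a^{(j)}/p_a$, $0\le j<Q$. Each stratum thus determines $\zeta_0$ up to $Q$ coefficients. We choose the coefficients so that the strata agree.

Let $\tilde m_a$ be the regressogram of $R$ on $X_1$ in stratum $a$, with $\lceil n^{1/4}\rceil$ equal bins on $I$. Let $K$ be a $C^\infty$ kernel supported in $[-\frac12,\frac12]$, with integral one and vanishing moments of orders $1,\dots,11Q-1$. Put $b=n^{-1/(50Q)}$ and $K_b=b^{-1}K(\cdot/b)$. Let $\hat p_a$ be the kernel density estimator in stratum $a$ based on $K_b$. On $J$, define

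$$\hat d_a=K_b*(\tilde m_a-\tilde m_0),\qquad \hat s_{aj}=\hat p_a^{(j)}/\hat p_a,\qquad Z_a(c)=\sum_{j=0}^{Q-1}c_{aj}\hat s_{aj}-\hat d_a .$$

Let $(\hat t,\hat c)$ solve the convex program

$$\min_{t,c}\ t\quad\text{subject to}\quad |c_{aj}|\le t\eta^j,\qquad \|Z_a(c)-Z_1(c)\|_{L_2(J)}\le t\eta^Q+n^{-0.21}, \tag{4}$$

where the constraints range over $1\le a\le Q$ and $0\le j<Q$. Set $\hat\zeta=Z_1(\hat c)$. If a bin is empty or some $\hat p_a$ is not positive on $J$, set $\hat\zeta=0$. The numerical exponents are chosen to keep the proofs short.

## 2.3 Point and Interval Estimators

Let $\hat\sigma_1^2$ be the sample variance of the $R_i$ in the window of Section 2.1. The estimator and its confidence interval are

$$\widehat{f_1'(x_0)}=\sum_iw_iR_i-\hat\zeta'(x_0),\qquad \mathrm{CI}=\widehat{f_1'(x_0)}\pm z_{\alpha/2}\,\hat\sigma_1/\sqrt S. \tag{5}$$

They use $Q$ and the bound $r_g$, but not $\phi$, $q$ or $r_f$.

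# 3 Theory for Additive Models

## 3.1 Conditions and Estimation Accuracy

Fix $M\ge3$.

**(A1)** The function $f_1$ is twice continuously differentiable on $I$, with $|f_1|,|f_1'|,|f_1''|\le M$ there. Given $(X_1,X_2)$, the error $\epsilon$ has mean zero, variance $\sigma_1^2>0$ and fourth moment at most $M$.

**(A2)** The density $\phi$ is positive and real analytic, and each $\phi^{(j)}$, $j\geq 0$, is bounded and integrable. The variable $G$ has a density bounded by $M$, and $\mathbf E|G|\le M$.

**(A3)** $\|G-U\|_{2Q}\le r_g$ and $\|\Delta\|_2\le r_f$, for positive sequences with $r_g\to0$ and $r_f\le M$.

No smoothness or sparsity is imposed on $g$ or $f_2$. For fixed $\phi$, let $\mathcal P_n$ be the class of models (1), together with initial estimators, that satisfy (A1)–(A3). Constants may depend on $\phi,M,Q$ and $x_0$. All $O_p$ bounds are uniform over $\mathcal P_n$.

## 3.2 The Order of the Exposure Noise

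**Theorem 1** *Let $\phi$ satisfy (A2). If $\delta$ is Gaussian, then $q=1$. Otherwise $q$ is the least $r\ge1$ for which*

$$\mathbf E\,e^{t\tau\delta}=e^{\mu t}\prod_{j=1}^r\frac{\Gamma(\beta_j+t)}{\Gamma(\beta_j)}\qquad\text{for all }t\ge0, \tag{6}$$

*for some real $\tau\ne0$ and $\mu$ and some complex $\beta_j$ with positive real parts. If there is no such $r$, then $q=\infty$.*

**Corollary 1** *Among densities satisfying (A2):*

*(i) $q=1$ if and only if $\delta$ is Gaussian or an affine function of the logarithm of a gamma variable.*

*(ii) The sum of $r$ i.i.d. Gumbel variables has order exactly $r$.*

*(iii) Every non-Gaussian law that is symmetric or sub-Gaussian has order infinity.*

The next lemma explains the role of (3). Stratum $a$ leaves $\zeta_0$ undetermined, approximately, up to a translate of a function in $\mathcal S_r$. When $r<q$, the ambiguities of different strata have only the constants in common.

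**Lemma 1** *Let $\phi$ satisfy (A2) and let $0\le r<q$. For every nonconstant function $F$, the set $\{u:F(\cdot+u)\in\mathcal S_r\}$ is at most countable.*

## 3.3 Analysis of Nuisance Error

The error of (5) decomposes as

$$\widehat{f_1'(x_0)}-f_1'(x_0)=\underbrace{\sum_iw_iR_i-m_0'(x_0)}_{\text{Univariate error}}\ -\ \underbrace{\big(\hat\zeta'(x_0)-\zeta_0'(x_0)\big)}_{\text{Nuisance error}}. \tag{7}$$

**Theorem 2** *Under (A1)–(A3),*

$$\sup_{x\in J}|\hat\zeta'(x)-\zeta_0'(x)|=O_p\big(r_g^{\min(q,Q)}r_f+n^{-0.21}\big).$$

## 3.4 Properties of the Proposed Estimator

**Theorem 3** *Under (A1)–(A3),*

$$\widehat{f_1'(x_0)}-f_1'(x_0)=O_p\big(n^{-1/5}+r_g^{\min(q,Q)}r_f\big). \tag{8}$$

*Suppose also that $f_1$ and $\sigma_1$ do not depend on $n$, that $r_f\to0$, and that $r_g^{\min(q,Q)}r_f=o(n^{-1/5})$. Then the error equals $\sum_iw_i\epsilon_i+o_p(n^{-1/5})$, and*

$$\Big(\frac{3\sigma_1^2}{2nh^3p_0(x_0)}\Big)^{-1/2}\Big(\widehat{f_1'(x_0)}-f_1'(x_0)\Big)\xrightarrow{d}N(0,1). \tag{9}$$

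*The coverage probability of $\mathrm{CI}$ tends to $1-\alpha$.*

The variance in (9) is that of the local linear estimator with $f_2$ known. The choice $Q=1$ already gives (2) without a parametric model for $\phi$.

If no separate sample is available, one can swap two halves of the data as in [8] and average the two estimators, using the same $h$. Their leading terms are independent, so (9) holds with the full sample size.

# 4 Optimality with Known Noise Density

**Theorem 4** *Let $\phi$ satisfy (A2) and have order $q\le Q$. Suppose that $r_g\le n^{-\kappa}$ for some $\kappa>0$. There is $c_*>0$ such that, for large $n$,*

$$\inf_{\hat\theta}\ \sup_{\mathcal P_n}\ \mathbf P\Big(|\hat\theta-f_1'(x_0)|\ge c_*\big(n^{-1/5}+r_g^qr_f\big)\Big)\ge\frac13 .$$

*The infimum is over all estimators, which may use $\phi$, $\hat g$ and $\hat f_2$. The bound persists when $X_2$ is uniform on $[0,1]^2$ and $\epsilon$ is an independent $N(0,1)$ variable. With the term $r_g^qr_f$ omitted, it holds for every order, including $q=\infty$.*

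Theorems 3 and 4 give the table in Section 1.1. Take $Q\ge q$ when $q$ is finite, and $Q\ge1/(5\kappa)$ when it is infinite.

The two families of order one behave differently when exposure effects are compared at two levels.

**Theorem 5** *Assume the conditions of Theorem 4 and $Q\ge2$, and fix $x_1\in J\setminus\{x_0\}$. In the sense of (8) and Theorem 4, the minimax rate for $f_1'(x_1)-f_1'(x_0)$ is $n^{-1/5}+r_g^2r_f$ for Gaussian noise, and $n^{-1/5}+r_g^qr_f$ otherwise.*

For this contrast, the product rate is optimal only for log-gamma noise.

# 5 Inference in High-dimensional Sparse Additive Model

Let $g(X_2)=X_2^\top\gamma$, where $X_2\in\mathbb R^p$ has bounded sub-Gaussian norm and $\|\gamma\|_0\le k$. Then $\|X_2^\top(\hat\gamma-\gamma)\|_{2Q}\le C|\hat\gamma-\gamma|$, where $|\cdot|$ is the Euclidean norm. Applying Theorem 3 conditionally on the initial estimators gives the following.

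**Corollary 2** *Assume (A1) and (A2), with $f_1$ and $\sigma_1$ fixed, and let $k\log p\le n^{1-\kappa}$ for some $\kappa>0$. Suppose that, with probability tending to one, $|\hat\gamma-\gamma|\le C\sqrt{k\log p/n}$ and $\|\Delta\|_2\le r_f\to0$. Take $r_g$ to be a sufficiently large multiple of $\sqrt{k\log p/n}$. Then (9) holds in each of the following cases:*

*(i) $q=\infty$ and $Q\ge2/(5\kappa)$;*

*(ii) $q\le Q$ and $(k\log p/n)^q\,r_f^2=o(n^{-2/5})$.*

For comparison, take the rate $r_f^2=sn^{-4/5}$ used in [8] for $s$ twice differentiable nuisance components, and ignore logarithms. Condition (44) of [8] is $ks\ll n^{7/5}$. Case (ii) becomes

$$k^qs\ll n^{q+2/5},$$

and case (i) places no joint restriction on $k$ and $s$. With $s=n^{0.7}$, the allowed range is $k\ll n^{0.7}$ at order one, $k\ll n^{0.85}$ at order two, and $k\le n^{1-\kappa}$ for logistic noise.

# 6 Conclusion and Discussion

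Double estimation accuracy is the first level of a hierarchy indexed by the exposure noise. At a finite order, a linear or exponential change in $f_1$ can be imitated by errors in $\hat f_2$ at every value of the fitted exposure. At infinite order, comparing finitely many strata removes the nuisance error to any prescribed power of $r_g$.

Three limitations remain. The constants are not uniform in $\phi$. The independence of $\delta$ and $X_2$ is used throughout. Finally, Theorem 4 concerns initial estimators known only through their accuracy, so it does not show that the conditions of Corollary 2 are necessary within the sparse model.

# 7 Analysis of Nuisance Error: Proof of Theorem 2

Put $r=\min(q,Q)$ and $\rho=r_f\eta^r+n^{-0.21}$. Since $r_f\eta^r\le r_fr_g^r+Mn^{-1/4}$, it suffices to prove the bound $O_p(\rho)$.

**Step 1: A nondegeneracy constant.** For $u\in\mathbb R^Q$ and an array $e=(e_{aj})$ with $1\le a\le Q$ and $1\le j<r$, let $F_a=\sum_{j=1}^{r-1}e_{aj}s_j(\cdot-u_a)$. Define

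$$\lambda(u)=\min_{|e|=1}\ \max_a\ \min_{z\in\mathbb R}\ \|F_a-F_1-z\|_{L_2(J)},$$

with $\lambda=1$ if $r=1$. This function is continuous. We claim that it is positive almost everywhere.

Let $\mathcal V_a$ be the space of functions $F$ such that $F(\cdot+u_{a'})\in\mathcal S_{r-1}$ for all $a'\le a$. It contains the constants, and $\dim\mathcal V_1\le r$. If $\mathcal V_a$ contains a nonconstant function, Lemma 1 gives $\dim\mathcal V_{a+1}<\dim\mathcal V_a$ for all but countably many $u_{a+1}$. Since $Q\ge r$, Fubini's theorem shows that $\mathcal V_Q$ consists of the constants for almost every $u$.

Fix such a $u$, and suppose that each $F_a-F_1$ is constant on $J$. By analyticity it is constant on $\mathbb R$. Then $F_1\in\mathcal V_Q$, so every $F_a$ is constant. The $s_j$ are linearly independent, since the Fourier transform of $P(\partial)\phi=0$ forces the polynomial $P$ to vanish. Hence $e=0$, which proves the claim.

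**Step 2: Typical anchors.** For $B\geq 1$, let $\mathcal E$ be the event that $\lambda(G_1,\dots,G_Q)\ge1/B$ and that, for $1\le a\le Q$,

$$|G_a|\le B,\qquad \pi_a\ge\eta/B,\qquad \mathbf E_a|G-G_a|^{2Q}\le B\eta^{2Q},\qquad \mathbf E_a\Delta^2\le Br_f^2. \tag{10}$$

Here $G_a=g(X_{a2})$, and $\pi_a$ is the probability of the cell of $U_a$. We show that $\mathbf P(\mathcal E^c)\to0$ as $B\to\infty$, uniformly over $\mathcal P_n$ and large $n$.

The vector $(G_1,\dots,G_Q)$ is uniformly tight and has density at most $M^Q$. Together with Step 1, this handles $\lambda$ and $|G_a|$.

At most $2\sqrt B/\eta+2$ cells meet $[-\sqrt B,\sqrt B]$, and $\mathbf E|U|\le M+1$. Hence $\mathbf P(\pi_a<\eta/B)\le(M+5)/\sqrt B$.

For the last two conditions, draw a new observation from the cell of the random anchor. Its marginal law is that of an ordinary observation, and

$$|G-G_a|\le|G-U|+\eta+|U_a-G_a|.$$

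The two conditional moments in (10) therefore have means at most $(3\eta)^{2Q}$ and $r_f^2$. Markov's inequality applies.

From now on, fix $B$ and condition on anchors in $\mathcal E$. Constants may depend on $B$. By (A2) and (10), for each $j$ and $a\ge1$,

$$p_a^{(j)}=\phi^{(j)}(\cdot-G_a)+O(\eta)\quad\text{uniformly on }\mathbb R.$$

Thus $p_a\ge1/C$ on $I$ for large $n$. The same holds for $p_0$, because $\mathbf P(|G|\le2M)\ge1/2$. It follows that each derivative of $\zeta_a$, $0\le a\le Q$, is bounded on $I$ by a constant, and that

$$\|s_{aj}-s_j(\cdot-G_a)\|_{C^1(J)}\le C\eta\qquad(1\le a\le Q,\ j<Q). \tag{11}$$

**Step 3: Expansion within a stratum.** Fix $a\ge1$, and let $\xi=G_a-G$ and $\phi_a=\phi(\cdot-G_a)$. By (10) and the Cauchy–Schwarz inequality, $\mathbf E_a|\xi|^j\le C\eta^j$ and $\mathbf E_a|\Delta\xi^j|\le Cr_f\eta^j$ for $j\le Q$. Define

$$A_0(z)=\sum_{j<Q}\frac{\mathbf E_a\,\xi^j}{j!}z^j,\qquad A_1(z)=\sum_{j<Q}\frac{\mathbf E_a[\Delta\xi^j]}{j!}z^j .$$

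Taylor's theorem gives

$$p_a=A_0(\partial)\phi_a+O(\eta^Q),\qquad \zeta_ap_a=A_1(\partial)\phi_a+O(r_f\eta^Q).$$

The remainders obey the same bounds after any fixed number of differentiations.

Let $c_a^*(z)=\sum_{j<Q}c_{aj}^*z^j$ be the truncated power series of $A_1/A_0$. As polynomials in $\eta z$, both $A_0$ and $A_1/r_f$ have bounded coefficients, and $A_0(0)=1$. Hence $|c_{aj}^*|\le Cr_f\eta^j$.

The polynomial $A_1-c_a^*A_0$ has no terms of degree below $Q$, and its coefficients are $O(r_f\eta^Q)$. Therefore $\zeta_ap_a-c_a^*(\partial)p_a$ and its derivative are $O(r_f\eta^Q)$. Dividing by $p_a$ gives

$$\Big\|\zeta_a-\sum_{j<Q}c_{aj}^*s_{aj}\Big\|_{C^1(J)}\le Cr_f\eta^Q. \tag{12}$$

**Step 4: Sampling errors.** By Chernoff's bound, with probability tending to one, every stratum has at least $n^{3/4}/C$ observations and every regressogram bin has at least $n^{1/2}/C$.

Each $m_a$ is $C$-Lipschitz on $I$. In stratum $a$, the variance of $R$ given $X_1=x\in I$ is at most $\sigma_1^2+\mathbf E_a[\Delta^2\phi(x-G)]/p_a(x)\le C$. Given the exposures in the stratum, the regressogram thus has squared bias and variance $O(n^{-1/2})$ at each point. Consequently $\|\tilde m_a-m_a\|_{L_2(I)}=O_p(n^{-1/4})$.

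The function $d_a=\zeta_a-\zeta_0$ has bounded derivatives of every order on $I$. The Cauchy–Schwarz inequality and the vanishing moments of $K$ give

$$\|\hat d_a-d_a\|_{C^1(J)}=O_p\big(b^{-3/2}n^{-1/4}+b^{11Q}\big)=O_p(n^{-0.22}).$$

By the Dvoretzky–Kiefer–Wolfowitz inequality [4], the empirical distribution function of $X_1$ in each stratum has uniform error $O_p(n^{-3/8})$. Integration by parts then gives, for $j\le Q$,

$$\sup_x|\hat p_a^{(j)}(x)-p_a^{(j)}(x)|=O_p\big(b^{-Q-1}n^{-3/8}+b^{11Q}\big)=O_p(n^{-0.22}).$$

Hence $\|\hat s_{aj}-s_{aj}\|_{C^1(J)}=O_p(n^{-0.22})$ for $j<Q$.

**Step 5: The convex program.** By (12) and Step 4, uniformly over $c$ in any bounded set,

$$Z_a(c)-\zeta_0=\sum_{j<Q}(c_{aj}-c_{aj}^*)s_{aj}+O(r_f\eta^Q)+O_p(n^{-0.22})\quad\text{in }C^1(J). \tag{13}$$

The remaining statements hold with probability tending to one. By (13), $c^*$ is feasible for (4) with $t=Cr_f$. Thus $\hat t\le Cr_f$, and the errors $e_{aj}=\hat c_{aj}-c_{aj}^*$ satisfy

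$$|e_{aj}|\le Cr_f\eta^j. \tag{14}$$

In (13) with $c=\hat c$, the terms with $j\ge r$ are therefore $O(\rho)$, and the term with $j=0$ is constant. Let $e=(e_{aj})_{1\le j<r}$, and define $F_a$ as in Step 1 with $u_a=G_a$. By (11),

$$\|Z_a(\hat c)-\zeta_0-e_{a0}-F_a\|_{C^1(J)}\le C\rho+C\eta|e|. \tag{15}$$

The constraint in (4) gives $\|Z_a(\hat c)-Z_1(\hat c)\|_{L_2(J)}\le C\rho$. By (15) and the definition of $\lambda$,

$$|e|/B\le C\rho+C\eta|e|.$$

Since $\eta\to0$, we get $|e|\le C\rho$. Now (15) with $a=1$ yields $\sup_J|\hat\zeta'-\zeta_0'|\le C\rho$. Step 2 completes the proof. ∎

# A Proof

We write $\mathcal F\phi(\xi)=\int e^{-i\xi x}\phi(x)\,dx$. Under (A2), $\mathcal F\phi$ decays faster than every power of $|\xi|$.

## A.1 Proof of Lemma 1

Suppose that the set is uncountable, and let $E$ consist of those of its points that are condensation points. Then $E$ is nonempty and has no isolated points. The space

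$$\mathcal V=\operatorname{span}\{F(\cdot+u):u\in E\}\subset\mathcal S_r$$

is finite dimensional, hence closed under pointwise limits. Difference quotients along $E$ show that $\partial\mathcal V\subset\mathcal V$.

If $\partial$ is nilpotent on $\mathcal V$, then $\mathcal V$ contains a nonconstant polynomial and all its derivatives. Thus $x\in\mathcal S_r$, contradicting $r<q$.

Otherwise $\partial$ has a complex eigenvalue $\tau\ne0$ on $\mathcal V$. Then $e^{\tau x}\phi=P(\partial)\phi$ for a nonzero complex polynomial $P$ of degree at most $r$. If $\tau$ is real, taking real parts again contradicts $r<q$.

It remains to exclude $\tau=\tau_0+i\omega$ with $\omega\ne0$. By conjugation we may assume $\omega>0$. The function $\chi=e^{\tau_0x}\phi=|P(\partial)\phi|$ is positive and integrable. Transforming the identity and its conjugate gives

$$\mathcal F\chi(\xi-\omega)=P(i\xi)\mathcal F\phi(\xi),\qquad \mathcal F\chi(\xi+\omega)=\bar P(i\xi)\mathcal F\phi(\xi), \tag{16}$$

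where $\bar P$ has the conjugate coefficients. Choose $\xi_0$ near zero so that $\mathcal F\chi(\xi_0)\ne0$ and neither polynomial vanishes at any $i\xi_l$, where $\xi_l=\xi_0+(2l-1)\omega$ for $l\ge1$. Then

$$|\mathcal F\chi(\xi_0+2L\omega)|=|\mathcal F\chi(\xi_0)|\prod_{l=1}^L\Big|\frac{\bar P(i\xi_l)}{P(i\xi_l)}\Big|.$$

The factors are positive and equal $1+O(1/l)$, so the product is at least $L^{-C}/C$. But (16) shows that $\mathcal F\chi$ decays faster than every power. This is a contradiction. ∎

## A.2 Proof of Theorem 1 and Corollary 1

For Gaussian noise, $s_1$ has degree one, so $q=1$. Conversely, suppose that $x\phi=P(\partial)\phi$. Then $x\phi$ is integrable and $i(\mathcal F\phi)'=P(i\xi)\mathcal F\phi$, so $\mathcal F\phi$ is the exponential of a polynomial. Marcinkiewicz's theorem [14] states that such a characteristic function has an exponent of degree at most two. Hence $\delta$ is Gaussian. For non-Gaussian noise, only the exponentials in (3) can occur.

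Suppose that $e^{\tau x}\phi=P(\partial)\phi$ with $P$ real of degree $r$. Necessarily $r\ge1$. Replacing $\delta$ by $\tau\delta$, we may take $\tau=1$.

Since $e^x\partial^j=(\partial-1)^je^x$ as operators, induction shows that every $e^{lx}\phi^{(j)}$, with integers $l,j\ge0$, is a finite linear combination of derivatives of $\phi$. It is therefore integrable. Thus $\mathcal M(t)=\mathbf Ee^{t\delta}$ is continuous on $\operatorname{Re}t\ge0$ and holomorphic in the interior. Integration by parts gives

$$\mathcal M(t+1)=P(-t)\mathcal M(t). \tag{17}$$

As $P(-t)>0$ for $t\ge0$, we may write $P(-t)=e^\mu\prod_{j=1}^r(t+\beta_j)$ with $\mu$ real.

We argue as in Wielandt's characterization of the gamma function [15]. By (17),

$$\Pi(t)=\mathcal M(t)e^{-\mu t}\prod_{j=1}^r\frac1{\Gamma(\beta_j+t)}$$

has period one, so it extends to an entire function. For real $v,\xi$ and a large integer $l$, the inequality $|\mathcal M(v+l+i\xi)|\le\mathcal M(v+l)$ gives

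$$|\Pi(v+i\xi)|\le|\Pi(v)|\prod_{j=1}^r\Big|\frac{\Gamma(\beta_j+v+l)}{\Gamma(\beta_j+v+l+i\xi)}\Big|.$$

The product tends to one as $l\to\infty$, because $\Gamma(l+z)/\Gamma(l+z')\sim l^{z-z'}$. Hence $\Pi$ is bounded, and by Liouville's theorem it is a nonzero constant. If some $\operatorname{Re}\beta_j\le0$, then $\Pi(-\beta_j)=0$, which is impossible. Using $\mathcal M(0)=1$, we obtain (6).

Conversely, assume (6), again with $\tau=1$. It extends analytically to $\operatorname{Re}t\ge0$ and gives (17) with $\deg P=r$. On the imaginary axis, (17) says that $e^x\phi$ and $P(\partial)\phi$ have the same Fourier transform. Taking real parts, $e^x\in\mathcal S_r$. This proves Theorem 1.

For (i), the representation obtained when $r=1$ has real $\beta_1>0$. It says that $\tau\delta-\mu$ is the logarithm of a gamma variable with shape $\beta_1$.

For (ii), after an affine map we have $\mathcal M(t)=\Gamma(1+t)^r$. The characteristic function and its derivatives decay exponentially, and the density is a convolution of positive densities. Thus $\phi$ satisfies (A2), and $q\le r$. In any representation (6), both sides extend to the same meromorphic function. The left side has a pole of order $r$, so the right side has at least $r$ gamma factors.

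For (iii), suppose that a symmetric or sub-Gaussian law satisfied (6). Its moment generating function would then be entire, whereas the right side of (6) has a pole at $-\beta_1$. ∎

## A.3 Proof of Theorem 3

As in Section 7, $p_0\ge1/C$ on $I$, and the derivatives of $p_0$ and $\zeta_0$ are bounded there. Put $z_i=(X_{i1}-x_0)/h$. Chebyshev's inequality gives, for $0\le l\le3$,

$$\frac1{nh}\sum_iz_i^l\,\mathbf 1(|z_i|\le1)=p_0(x_0)\int_{-1}^1z^l\,dz+o_p(1).$$

It follows that

$$S=nh^3\big(\tfrac23p_0(x_0)+o_p(1)\big),\qquad \sum_i|w_i|=O_p(1/h),\qquad \sum_iw_i(X_{i1}-x_0)^2=o_p(h).$$

Also $\sum_iw_i=0$, $\sum_iw_iX_{i1}=1$ and $\sum_iw_i^2=1/S$. The univariate error in (7) equals

$$\sum_iw_i\epsilon_i+\sum_iw_i\big(\Delta_i-\zeta_0(X_{i1})\big)+\Big(\sum_iw_im_0(X_{i1})-m_0'(x_0)\Big).$$

Given the exposures, the first two sums are centered, with variances $\sigma_1^2/S$ and at most $Cr_f^2/S$. By Taylor's theorem the last term is $O_p(h)$. Together with Theorem 2, this proves (8).

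Under the additional conditions, the second sum and the nuisance error are $o_p(n^{-1/5})$. The functions $m_0''$ are equicontinuous at $x_0$, so a second-order expansion makes the last term $o_p(h)$. Since $S\max_iw_i^2\le4h^2/S\to0$ in probability, Lyapunov's theorem applies to the first sum conditionally on the covariates. This gives (9).

In the window, $R_i=f_1(x_0)+O(h)+\Delta_i+\epsilon_i$, and the average of $\Delta_i^2$ is $O_p(r_f^2)$. Hence $\hat\sigma_1\to\sigma_1$ in probability, and the coverage statement follows. ∎

## A.4 Proof of Theorem 4

Let $X_2=(U,W)$ be uniform on $[0,1]^2$. Take $\hat g(u,w)=u$, $\hat f_2=0$, and an independent $\epsilon\sim N(0,1)$. It suffices to establish the two terms of the rate separately.

**The term $n^{-1/5}$.** This is the classical two-point argument [9]. Take $g=\hat g$ and $f_2=0$. Compare $f_1=0$ with $f_1=c_0h^2\Psi((\cdot-x_0)/h)$, where $\Psi$ is smooth and compactly supported with $\Psi'(0)=1$. The derivatives differ by $c_0h$, and the Kullback–Leibler divergence is at most $Cc_0^2nh^5$. For small $c_0$ the total variation distance is below $1/3$, which gives the bound.

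**An operator identity.** Now let $q$ be finite. By Section A.2, $F\phi=P(\partial)\phi$ with $\deg P=q$, where $F(x)=x$ for Gaussian noise and $F(x)=e^{\tau x}$ otherwise. In these two cases define, respectively,

$$(T\nu)(v)=P(\partial)\nu(v)+v\,\nu(v),\qquad (T\nu)(v)=P(\partial)\big(e^{\tau v}\nu(v)\big).$$

Write $x=(x-v)+v$ and integrate by parts. For smooth $\nu$ whose derivatives decay at a sufficiently fast exponential rate, this gives

$$F\cdot(\phi*\nu)=\phi*(T\nu). \tag{18}$$

Fix an integer $L>1/\kappa$. Let $\psi$ be the standard logistic density, which satisfies $|\psi^{(j)}|\le C_j\psi$ for every $j$. Let $\varepsilon=c_1r_g$, where $c_1$ is chosen so that $c_1^{2Q}\int v^{2Q}\psi(v)\,dv<1$. For $u\in[0,1]$, put

$$\nu_u(v)=\varepsilon^{-1}\psi\big((v-u)/\varepsilon\big),\qquad k_l(v,u)=\frac{(T^l\nu_u)(v)}{\nu_u(v)},\quad 0\le l\le L.$$

The operator $T^l$ has order $ql$, and its coefficients grow at most exponentially. Since $\nu_u$ decays at rate $1/\varepsilon\to\infty$, identity (18) can be iterated $L$ times for large $n$. Hence

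$$|k_l(v,u)|\le C\varepsilon^{-ql}e^{C|v|},\qquad \int\phi(x-v)\,k_l(v,u)\,\nu_u(v)\,dv=F(x)^l\,(\phi*\nu_u)(x). \tag{19}$$

**Two latent models.** For $\vartheta\in\{0,c_2\varepsilon^q\}$, where $0<c_2\le1$, define

$$\psi_\vartheta(z\mid v,u)=\sum_{l=0}^L\frac{\vartheta^l}{l!}\,k_l(v,u)\,\psi^{(l)}(z).$$

This integrates to one in $z$, and $|\psi_\vartheta-\psi|\le Cc_2e^{C|v|}\psi$ by (19). Choose $c_2$ so that $0\le\psi_\vartheta\le2\psi$ whenever $|v|\le2$. Let $\bar\psi_\vartheta$ equal $\psi_\vartheta$ for $|v|\le2$ and $\psi$ otherwise.

Draw $U$ uniformly, then $G\sim\nu_U$, then $H\sim\bar\psi_\vartheta(\cdot\mid G,U)$. With independent $\delta$ and $\epsilon$, set

$$X_1=G+\delta,\qquad y=\frac{r_f}3\big(\vartheta F(X_1)+H\big)+\epsilon. \tag{20}$$

The density of $(U,X_1,H)$ is $\int\phi(x-v)\bar\psi_\vartheta(z\mid v,u)\nu_u(v)\,dv$. Replacing $\bar\psi_\vartheta$ by $\psi_\vartheta$ changes it in $L_1$ by at most

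$$C\sup_{u\in[0,1]}\int_{|v|>2}e^{C|v|}\nu_u(v)\,dv\le Ce^{-1/(2\varepsilon)}.$$

After this replacement, (19) shows that it equals

$$(\phi*\nu_u)(x)\sum_{l=0}^L\frac{(\vartheta F(x))^l}{l!}\psi^{(l)}(z).$$

By Taylor's theorem in $L_1(dz)$, this is within $L_1$ distance $C\vartheta^{L+1}\mathbf E|F(X_1)|^{L+1}$ of

$$(\phi*\nu_u)(x)\,\psi\big(z+\vartheta F(x)\big).$$

The expectation is bounded. Indeed, $F(\delta)$ has all moments by Section A.2, and each fixed exponential moment of $G$ is bounded for large $n$.

Under the last density, $H+\vartheta F(X_1)$ has density $\psi$ and is independent of $(U,X_1)$. This is its law when $\vartheta=0$. The two laws of $(U,X_1,y)$ in (20) are therefore at total variation distance $O(\varepsilon^{L+1})=o(1/n)$.

**Realization in model (1).** Split the range of $W$ into $N$ equal intervals. Attach to interval $j$ a variable $\xi_j\sim\psi$ and a uniform variable $\xi_j'$, all independent. For $w$ in interval $j$, define

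$$g(u,w)=u+\varepsilon\xi_j,\qquad f_2(u,w)=\frac{r_f}3\times\big\{\text{the }\xi_j'\text{-quantile of }\bar\psi_\vartheta(\cdot\mid g(u,w),u)\big\},$$

and let $f_1=r_f\vartheta F/3$. The two values of $\vartheta$ give two priors on model (1).

Condition (A1) holds for large $n$, because $\vartheta\to0$. For every realization, $G$ has density at most one. Now fix $n$ and let $N\to\infty$. By the law of large numbers, with prior probability tending to one, $\|G-U\|_{2Q}\le r_g$ and $\|\Delta\|_2\le r_f$. The second bound uses $\bar\psi_\vartheta\le2\psi$ and $2\int z^2\psi=2\pi^2/3<9$. The first also gives $\mathbf E|G|\le M$. We may therefore choose $N\ge n^3$ so large that both priors give $\mathcal P_n$ probability $1-o(1)$.

With probability at least $1-n^2/N$, the $W_i$ lie in distinct intervals. Given such $W_i$, the triples $(U_i,X_{i1},y_i)$ are, under either mixture, i.i.d. from (20). The two mixtures of the full sample are thus at total variation distance $o(1)$. Their values of $f_1'(x_0)$ differ by

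$$\frac{r_f}3\,c_2\varepsilon^q\,|F'(x_0)|\asymp r_g^qr_f.$$

Suppose that some estimator had error below half this distance with probability at least $2/3$ throughout $\mathcal P_n$. It would give a test between the mixtures with total error at most $2/3+o(1)$. This is impossible, because every test has total error at least $1-o(1)$. ∎

## A.5 Proof of Theorem 5

For the upper bounds, take the difference of the estimators (5) at $x_1$ and $x_0$, using the same $\hat\zeta$. Both univariate errors are $O_p(n^{-1/5})$, as in Section A.3. Theorem 2 then settles the non-Gaussian case.

For Gaussian noise, (13) and (14) give, uniformly on $J$,

$$\hat\zeta'-\zeta_0'=e_{11}s_{11}'+O_p\big(r_f\eta^2+n^{-0.22}\big),\qquad e_{11}=O_p(r_f\eta).$$

Since $s_1'$ is constant, (11) yields $s_{11}'(x_1)-s_{11}'(x_0)=O_p(\eta)$. The nuisance error of the contrast is therefore $O_p(r_fr_g^2+n^{-0.22})$.

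For the lower bounds, the bump in Section A.4 vanishes near $x_1$ for large $n$, which gives the term $n^{-1/5}$. In the non-Gaussian case, the two priors of Section A.4 separate the contrast because $F'(x_1)\ne F'(x_0)$.

In the Gaussian case, replace $(F,T,q)$ in that construction by $(x^2,T^2,2)$. Relations (18) and (19) remain valid, and the rest of the argument is unchanged. The two values of the contrast differ by $2c_2r_f\varepsilon^2|x_1-x_0|/3\asymp r_g^2r_f$. ∎
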